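# The SFT Term in Direct Preference Optimization Induces Implicit χ² Regularization and Single-Policy Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct preference optimization (DPO) is often trained with an added supervised fine-tuning (SFT) term. Whether this term provably prevents overoptimization has been disputed. Existing guarantees require convexity of the underlying reward class, and a counterexample is known for a nonconvex one.

We show that DPO+SFT implicitly maximizes the win rate against the reference policy under a χ² penalty. Suppose a finite class $\Pi$ contains this maximizer. Then $\widetilde O(C\log|\Pi|/\varepsilon^3)$ comparisons suffice to compete with every policy of concentrability $C$. The other policies in $\Pi$ are unrestricted, and preferences need not follow the Bradley–Terry model.

Up to a factor $\log C$, no loss that is convex in the log-probabilities does better. A convex program that merges the candidates in log space reduces the dependence on accuracy to $\varepsilon^{-2}$.

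## 1 Introduction

DPO (Rafailov et al., 2023) fits a language model to a fixed set of pairwise comparisons. Its loss sees only differences between observed responses, so the fitted model can move probability to responses about which the data say nothing. The standard protection against this failure is a *single-policy concentrability* guarantee: the learner competes with any one policy that the data cover, however poorly the other candidates are covered.

A common practical remedy adds the negative log-likelihood of the preferred responses to the loss. This method, DPO+SFT, is used in iterative reasoning training and in Llama 3 (Pang et al., 2024; Grattafiori et al., 2024).

Its theoretical status is unsettled. Z. Liu et al. (2024) and Cen et al. (2025) derive it from a pessimistic objective, with guarantees that rely on convexity of the reward class. Huang et al. (2025) show that it can fail on a nonconvex class of KL-regularized policies. They propose χPO, which builds a mixed KL–χ² link into the loss and attains the rate $n^{-1/2}$.

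The two methods were not compared on equal terms. The guarantee for χPO assumes that the class contains χPO's own population solution, while the counterexample gives DPO+SFT a class designed for plain DPO. The χPO guarantee also assumes a bound on the density ratio of *every* candidate. This leaves the following question open:

> *Does DPO+SFT achieve single-policy concentrability on an arbitrary class that contains its own population solution, and at what rate?*

**Our results.** The answer is yes, at the rate $n^{-1/3}$, and this rate is tight.

The main idea comes from the analysis of PMD-mean by Xu et al. (2026). They study regression of log-ratios onto a target that cannot be normalized. The multiplier of the normalization constraint then acts as a χ² penalty, and the excess loss contains a forward KL divergence from the solution. We show that the SFT term creates such a multiplier. The forward KL term charges a candidate for all the mass it moves off the data, which removes the need to bound its density ratio.

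**Contributions.**

- **Exact characterization.** For arbitrary preferences, DPO+SFT solves a χ²-regularized win-rate problem with a second regularizer dominated by KL (Theorem 3.1, Proposition 3.2).
- **Single-policy guarantee.** We bound its regret on general classes with no boundedness assumption on the candidates (Theorem 4.5). In the same setting, DPO and χPO can have constant regret.
- **Optimality among convex losses.** Every loss convex in the log-probabilities needs $\Omega(C\log|\Pi|/\varepsilon^3)$ samples (Theorem 4.6).
- **Refined estimator.** Merging candidates in log space gives the rate $n^{-1/2}$ under the same assumptions, given access to the prompt distribution (Theorem 4.8).

## 2 Preliminaries

Prompts $x\sim\mathcal D$ and responses $y$ range over finite sets whose sizes enter no bound. All policies, including the reference $\mu$, have full support. We write
$$\rho_\pi=\pi/\mu,\qquad \sigma(t)=\frac1{1+e^{-t}},\qquad \operatorname{sp}(t)=\log(1+e^t),\qquad t_\pm=\max\{\pm t,0\}.$$
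The concentrability coefficients are $C^\pi=\mathbb E_x\mathbb E_{y\sim\mu}[\rho_\pi^2]$ and $C^\pi_\infty=\max_{x,y}\rho_\pi$. They satisfy $1\le C^\pi\le C^\pi_\infty$.

**Preference data.** Given $x$, two responses $y,y'$ are drawn independently from $\mu(\cdot\mid x)$. The first wins with probability $P_x(y\succ y')=1-P_x(y'\succ y)$. We call the winner $y^+$ and the loser $y^-$. The *win rate* of a response is
$$w(x,y)=\mathbb E_{y'\sim\mu(\cdot\mid x)}P_x(y\succ y').$$
Thus $y^+$ has law $2w\mu$ and $y^-$ has law $2(1-w)\mu$.

**DPO+SFT.** The SFT response $y^\circ$ is either the winner $y^+$ or an independent draw from $\mu$. Set $\vartheta=1$ in the first case and $\vartheta=0$ in the second. The law of $y^\circ$ is
$$\nu=\big(1+\vartheta(2w-1)\big)\mu\le2\mu .$$
For $\alpha,\beta>0$, let $f_\pi=\beta\log\rho_\pi$ and
$$\ell(f)=\operatorname{sp}\big(f(x,y^-)-f(x,y^+)\big)-\alpha f(x,y^\circ).\tag{1}$$
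Up to a term independent of $\pi$, $\ell(f_\pi)$ is the DPO loss plus $\alpha\beta$ times the negative log-likelihood of $y^\circ$. Let $\widehat{\mathcal L}(\pi)$ be its average over $n$ independent samples. DPO+SFT returns any $\widehat\pi\in\arg\min_{\pi\in\Pi}\widehat{\mathcal L}(\pi)$.

## 3 Implicit Regularization of DPO+SFT

The population loss separates across prompts. In this section we fix a prompt, drop it from the notation, and write $\mathcal L(f)=\mathbb E\,\ell(f)$.

### 3.1 Exact Solution of DPO+SFT

**Theorem 3.1 (DPO+SFT solution).** *The map $\pi\mapsto\mathcal L(f_\pi)$ has a unique minimizer $\pi^\star$. Put*
$$\rho^\star=\rho_{\pi^\star},\qquad g=f_{\pi^\star},\qquad F(t)=\mathbb E_{y'\sim\mu}\,\sigma\big(t-g(y')\big).$$
*Then at every response,*
$$2F(g)+\alpha\rho^\star=2w+\alpha\,\nu/\mu .\tag{2}$$
*For every function $u$,*
$$\mathcal L(g+u)-\mathcal L(g)=D(u)-\alpha\,\mathbb E_{\pi^\star}[u],\tag{3}$$
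*where*
$$D(u)=\mathbb E_{y,y'\sim\mu}\,d\big(g(y)-g(y'),\,u(y)-u(y')\big),\qquad d(a,t)=\operatorname{sp}(a+t)-\operatorname{sp}(a)-\sigma(a)t\ge0 .$$
*In particular, every policy satisfies*
$$\mathcal L(f_\pi)-\mathcal L(g)=D(f_\pi-g)+\alpha\beta\,\mathrm{KL}(\pi^\star\|\pi).\tag{4}$$

The term $D$ is unchanged when a constant is added to its argument. It therefore barely notices a policy that lowers all commonly observed probabilities by the same factor. The KL term in (4) detects exactly this change.

### 3.2 DPO+SFT as Win-Rate Maximization with Mixed Regularization

Let $\chi^2(\pi\|\mu)=\mathbb E_\mu(\rho_\pi-1)^2$ and $\varphi(t)=\int_1^t\big(F(\beta\log s)-F(0)\big)\,ds$.

**Proposition 3.2 (Equivalent regularized problem).** *The policy $\pi^\star$ is the unique maximizer of*
$$(1+\alpha\vartheta)\,\mathbb E_\pi[w]-\frac\alpha4\chi^2(\pi\|\mu)-\mathbb E_\mu\varphi(\rho_\pi).\tag{5}$$
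*Moreover, $0\le\mathbb E_\mu\varphi(\rho_\pi)\le\frac\beta4\mathrm{KL}(\pi\|\mu)$ for every $\pi$.*

The χ² weight is thus set by the ratio of the SFT coefficient to the DPO temperature. It persists as $\beta\to0$ with this ratio fixed.

**Remark 3.3 (Connection to PMD-mean).** With $s=\log\rho_\pi$, the loss of Xu et al. (2026) for reward $r$ and temperature $\tau$ equals
$$\tfrac12\operatorname{Var}_\mu(s-r/\tau)+\tfrac12\mathrm{KL}(\mu\|\pi)^2 .$$
This is a pairwise regression loss plus a squared SFT term. If $F$ were affine, (2) would be their Lambert-$W$ equation. Identity (4) is the logistic counterpart of the loss identity in their refined analysis.

## 4 Implications on Sample Complexity

From now on, expectations and divergences are also averaged over $x\sim\mathcal D$ unless a prompt is fixed. Performance is measured by $J(\pi)=\mathbb E_\pi[r]$.

### 4.1 Single-Policy Guarantee

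**Assumption 4.1 (Noisy preferences).** For some $p\in(0,\frac12]$, all preference probabilities lie in $[p,1-p]$.

**Assumption 4.2 (Monotone reward).** For some $\kappa\ge1$, whenever $w(x,y)\ge w(x,y')$,
$$w(x,y)-w(x,y')\le r(x,y)-r(x,y')\le\kappa\big(w(x,y)-w(x,y')\big).$$

**Assumption 4.3 (Realizability).** The class $\Pi$ is finite and contains $\pi^\star$.

A Bradley–Terry model $P_x(y\succ y')=\sigma(r(x,y)-r(x,y'))$ with $r\in[0,R]$ satisfies the first two assumptions with $p=\sigma(-R)$ and $\kappa=2/p$. Indeed, $p/2\le\sigma'\le1/4$ on $[-R,R]$. For arbitrary preferences, including cyclic ones, Assumption 4.2 holds with $r=w$ and $\kappa=1$. Assumption 4.3 is the analogue for DPO+SFT of the realizability assumption of χPO.

Throughout, $\alpha\le p$ and $\beta\le1$. Define
$$B=\frac8p\log\frac4p,\qquad \iota=\log\frac{2|\Pi|}\delta,\qquad \Gamma(\pi)=\mathbb E_{\pi^\star}\min\{g-f_\pi,\,2B\}.$$
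The quantity $\Gamma(\pi)$ is a truncation of $\beta\,\mathrm{KL}(\pi^\star\|\pi)$.

**Lemma 4.4 (Empirical minimization).** *Under Assumption 4.1, there is $K=O(p^{-20})$ such that, for any finite $\Pi$, with probability at least $1-\delta$,*
$$\alpha\,\Gamma(\pi)\le2\big(\widehat{\mathcal L}(\pi)-\widehat{\mathcal L}(\pi^\star)\big)+\epsilon_n\quad\text{for all }\pi\in\Pi,\qquad \epsilon_n:=\frac{K\iota}n+4\alpha^2\beta^2 .$$

**Theorem 4.5 (Single-policy concentrability).** *Under Assumptions 4.1–4.3, with probability at least $1-\delta$, every empirical minimizer $\widehat\pi$ and every comparator $\pi$ satisfy*
$$J(\pi)-J(\widehat\pi)\le15\kappa^2\alpha\,C^\pi+\kappa\beta\log\Big(e+\frac\beta\alpha\Big)+\frac{3\kappa K\iota}{n\alpha\beta}.$$
*The comparator need not belong to $\Pi$ or have full support.*

Given $C\ge1$ and $\varepsilon\le p$, take $\alpha=\varepsilon/C$ and $\beta=\varepsilon/\log(e+C)$. The regret against all policies with $C^\pi\le C$ is then at most $\operatorname{poly}(\kappa,1/p)\,\varepsilon$ once
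$$n\ge\frac{C\log(e+C)\,\iota}{\varepsilon^3}.\tag{6}$$

### 4.2 Lower Bound and Separation

A *convex direct method* has two parts.

1. It minimizes over $\Pi$ the sample average of a convex function of $\big(\log\rho_\pi(y^+),\log\rho_\pi(y^-),\log\rho_\pi(y^\circ)\big)$.
2. It has a *target rule* that assigns a full-support distribution to each single-prompt problem $(\mu,P)$. A class is *realizable* if it contains the policy that applies this rule at every prompt.

The target may be the population minimizer or any other distribution. Both parts may depend on all the parameters of the next theorem. The definition includes DPO, IPO (Azar et al., 2024), and the convex family of Tang et al. (2024), each with or without an SFT term.

**Theorem 4.6 (Lower bound for convex losses).** *Let $C\ge4$, $N\ge2$, $0<\varepsilon\le1/25$, and*
$$1\le n\le\frac{C\lfloor\log_2N\rfloor}{80000\,\varepsilon^3}.$$
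*For every convex direct method, there are a Bradley–Terry instance with rewards in $[0,1]$ and a realizable class of size at most $N$ such that:*

- *an optimal policy $\pi$ has $C^\pi_\infty=C$;*
- *some choice of empirical minimizer has $\mathbb E[J(\pi)-J(\widehat\pi)]\ge\varepsilon$.*

Ties must be allowed to go against the learner. Otherwise a constant loss could hide an arbitrary algorithm in its tie-breaking rule. Since Theorem 4.5 covers every minimizer, (6) is optimal among convex direct methods up to $\log(e+C)$, for constant $p$, $\kappa$ and $\delta$.

**Remark 4.7 (Comparison with DPO and χPO).** Both losses depend only on $\phi(\rho_\pi(y^+))-\phi(\rho_\pi(y^-))$, where $\phi(t)=\log t$ or $\phi(t)=t+\log t$.

Consider one prompt with best reward 1 and a response $z$ of reward 0 and reference mass $1/(16n)$. Starting from the target policy, subtract a large constant from $\phi(\rho)$ at all other responses and give the freed mass to $z$. The new policy has regret at least $1/2$. With probability at least $7/8$, $z$ is unobserved and the two policies have the same empirical loss.

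Hence neither method satisfies an analogue of Theorem 4.5 at any rate. The χPO analysis excludes this example through its bound on all density ratios, and under that bound its rate is faster than ours.

### 4.3 Refined Analysis: Merging in Log Space

The lower bound uses the geometric mean of two good policies and places its missing mass on an unobserved response. Renormalizing geometric means removes this obstruction.

For $\theta$ in the simplex $\Delta(\Pi)$, define
$$f_\theta=\sum_{\pi\in\Pi}\theta_\pi\max\{f_\pi,-B\},\qquad Z_\theta(x)=\mathbb E_{y\sim\mu(\cdot\mid x)}e^{f_\theta(x,y)/\beta},\qquad \pi_\theta=\frac{\mu\,e^{f_\theta/\beta}}{Z_\theta}.$$
Let $\widehat\theta$ solve the convex program
$$\min_{\theta\in\Delta(\Pi)}\ 2\sum_{\pi\in\Pi}\theta_\pi\widehat{\mathcal L}(\pi)+\alpha\beta\,\mathbb E_x\log Z_\theta(x).\tag{7}$$
Its form is inspired by Q-aggregation (Dai et al., 2012). Unlike (1), it requires partition functions and the unlabeled prompt distribution.

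**Theorem 4.8 (Square-root rate).** *Suppose Assumptions 4.1–4.3 hold and $\beta\le\alpha\le p$. With probability at least $1-\delta$, every comparator satisfies*
$$J(\pi)-J(\pi_{\widehat\theta})\le\kappa\Big(2\alpha\,C^\pi_\infty+\frac{K\iota}{4n\alpha}\Big).$$

If $\alpha=\sqrt{\iota/(Cn)}\le p$, the regret is at most $\operatorname{poly}(\kappa,1/p)\sqrt{C\iota/n}$ against every policy with $C^\pi_\infty\le C$.

## 5 Related Work

**Pessimism in offline alignment.** Zhu et al. (2023) obtain single-policy guarantees from confidence sets over rewards. Song et al. (2024) show that DPO needs global coverage, and Remark 4.7 is an observation of the same kind. Z. Liu et al. (2024), Cen et al. (2025), and Fisch et al. (2024) connect SFT or forward-KL terms to pessimism.

The closest work is Huang et al. (2025). Their counterexample is consistent with Theorem 4.5 because a class of KL-regularized policies need not contain $\pi^\star$. Viano et al. (2026) extend the explicit mixed link to data with ratings. For the win rate alone, importance-weighted objectives already attain square-root rates (Gabbianelli et al., 2024). Those losses are not convex in the log-probabilities.

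**Implicit χ² regularization.** The normalization mechanism and the forward-KL identity are due to Xu et al. (2026), who use them for a single mirror-descent step with scalar rewards. Sakhi et al. (2026) study shifted baselines and interpret the Lambert policy as pessimistic. A χ²-type penalty also arises in conservative Q-learning (Kumar et al., 2020). Siththaranjan et al. (2024) show that logistic preference fitting ranks responses by win rate.

**Proof techniques.** We adapt likelihood-ratio truncation (Wong and Shen, 1995) and the path method for Poincaré inequalities (Diaconis and Stroock, 1991). H. Liu et al. (2026) prove a lower bound for offline MDPs in which an unresolved small gap causes a large loss. Theorem 4.6 shares this feature, but its large loss comes from convexity of the objective.

## 6 Conclusion

The SFT term turns DPO into a χ²-regularized win-rate maximizer. This gives single-policy concentrability on any finite class containing the population solution, at the best rate available to a convex direct method.

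The results are theoretical. We have not optimized the dependence on $1/p$, which in the Bradley–Terry model is $e^{O(R)}$ with a larger exponent than that of χPO. We do not know whether the factor $\log(e+C)$ in (6) is necessary.

## References

- Azar, M. G., et al. (2024). A general theoretical paradigm to understand learning from human preferences. *AISTATS*.
- Cen, S., et al. (2025). Value-incentivized preference optimization: A unified approach to online and offline RLHF. *ICLR*.
- Dai, D., Rigollet, P., and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics*.
- Diaconis, P., and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability*.
- Fisch, A., et al. (2024). Robust preference optimization through reward model distillation. arXiv:2405.19316.
- Gabbianelli, G., Neu, G., and Papini, M. (2024). Importance-weighted offline learning done right. *ALT*.
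- Grattafiori, A., et al. (2024). The Llama 3 herd of models. arXiv:2407.21783.
- Huang, A., et al. (2025). Correcting the mythos of KL-regularization: Direct alignment without overoptimization via χ²-preference optimization. *ICLR*.
- Kumar, A., Zhou, A., Tucker, G., and Levine, S. (2020). Conservative Q-learning for offline reinforcement learning. *NeurIPS*.
- Liu, H., Snyder, B., and Wei, C.-Y. (2026). On the complexity of offline reinforcement learning with Q\*-approximation and partial coverage. arXiv:2602.12107.
- Liu, Z., et al. (2024). Provably mitigating overoptimization in RLHF: Your SFT loss is implicitly an adversarial regularizer. *NeurIPS*.
- Pang, R. Y., et al. (2024). Iterative reasoning preference optimization. *NeurIPS*.
- Rafailov, R., et al. (2023). Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*.
- Sakhi, O., Arzhantsev, A., Aouali, I., and Vasile, F. (2026). Off-policy learning to reason works because it is more pessimistic than you think. arXiv:2605.28150.
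- Siththaranjan, A., Laidlaw, C., and Hadfield-Menell, D. (2024). Distributional preference learning: Understanding and accounting for hidden context in RLHF. *ICLR*.
- Song, Y., et al. (2024). The importance of online data: Understanding preference fine-tuning via coverage. *NeurIPS*.
- Tang, Y., et al. (2024). Generalized preference optimization: A unified approach to offline alignment. *ICML*.
- Viano, L., et al. (2026). Direct preference optimization with rating information: Practical algorithms and provable gains. arXiv:2602.00603.
- Wong, W. H., and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*.
- Xu, Z., Lu, Q., Yu, C., and Zhao, T. (2026). Approximation of log-partition function in policy mirror descent induces implicit regularization for LLM post-training. arXiv:2602.05933.
- Zhu, B., Jordan, M. I., and Jiao, J. (2023). Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*.

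## A Missing Proofs in Section 3

### A.1 Proof of Theorem 3.1

Since $y^+$ has law $2w\mu$,
$$\mathcal L(f)=\mathbb E_{y,y'\sim\mu}\log\big(e^{f(y)}+e^{f(y')}\big)-2\mathbb E_\mu[wf]-\alpha\mathbb E_\nu[f].$$
This function is convex. We minimize it over the closed convex set $\{f:\mathbb E_\mu e^{f/\beta}\le1\}$.

All coordinates are bounded above on this set. The DPO term is nonnegative, and $\nu$ has full support because $w(y)\ge\mu(y)/2$. Hence $\mathcal L\to\infty$ whenever a coordinate tends to $-\infty$, and a minimizer $g$ exists.

For constants $t$, we have $\mathcal L(f+t)=\mathcal L(f)-\alpha t$. The constraint is therefore active, and $\pi^\star=\mu e^{g/\beta}$ is a policy.

Slater's condition holds, so some multiplier $\xi\ge0$ satisfies
$$2F(g)-2w-\alpha\nu/\mu+\xi\rho^\star=0 .$$
By symmetry, $\mathbb E_\mu F(g)=\mathbb E_\mu w=\frac12$. Averaging under $\mu$ gives $\xi=\alpha$, which proves (2).

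By (2), the derivative of $\mathcal L$ at $g$ in direction $u$ is $-\alpha\mathbb E_{\pi^\star}u$. The remainder after this linear term is $D(u)$, because $\log(e^s+e^t)=t+\operatorname{sp}(s-t)$. This proves (3). Taking $u=f_\pi-g=\beta\log(\pi/\pi^\star)$ gives (4), and (4) implies uniqueness. ∎

### A.2 Proof of Proposition 3.2

Substituting the formula for $\nu$ into (2) gives a constant $w_0$ such that
$$(1+\alpha\vartheta)(w-w_0)=F(g)-F(0)+\frac\alpha2(\rho^\star-1).\tag{8}$$
The function $F$ is increasing and $\frac14$-Lipschitz. Thus $\varphi$ is convex and
$$0\le\varphi(t)\le\tfrac\beta4(t\log t-t+1),$$
which gives the stated bounds. Objective (5) is strictly concave. By (8), its gradient at $\pi^\star$ is constant across responses, so $\pi^\star$ is its unique maximizer on the simplex. ∎

## B Missing Proofs in Section 4

We first show that the solution is bounded and that the loss has curvature around it. Let $\zeta(t)=\min\{t^2,|t|\}$.

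**Lemma B.1 (Range and curvature).** *Fix a prompt, and suppose Assumption 4.1 holds and $\alpha\le p$. Then*
$$\max g-\min g\le B,\qquad |g|\le B,\qquad \alpha\rho^\star\le3 .$$
*Moreover, there is $K_0=O(p^{-9})$ with $K_0\ge1$ such that $\mathbb E_\mu\zeta(h)\le K_0D(h)$ for every function $h$ having zero as a $\mu$-median.*

*Proof.* Equation (2) gives $\alpha\rho^\star\le2+2\alpha\le3$.

Put $\Lambda=\log(4/p)$. We claim that
$$\mu\big(|g-t|<\Lambda\big)\ge p/4\qquad\text{for all }t\in[\min g,\max g].\tag{9}$$
This is clear if $g$ is constant. Otherwise let $A=\{g>t\}$, or $A=\{g\ge t\}$ when $t=\max g$. Multiply (2) by $\mu/2$ and sum over $A$. Pairs inside $A$ cancel by antisymmetry, leaving
$$\sum_{y\in A,\ y'\notin A}\mu(y)\mu(y')\big[\sigma(g(y)-g(y'))-P(y\succ y')\big]=\frac\alpha2\big(\nu(A)-\pi^\star(A)\big).$$
Since $A$ is an upper level set of $\rho^\star$, we have $\pi^\star(A)\ge\mu(A)$. The same cancellation gives $\nu(A)-\mu(A)\le\mu(A)\mu(A^c)$. Therefore
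$$\mathbb E\big[\sigma(g(y')-g(y))\mid y\in A,\ y'\notin A\big]\ge p-\alpha/2\ge p/2 .$$
The integrand is at most $e^{-\Lambda}=p/4$ unless both responses lie in $I=\{|g-t|<\Lambda\}$. So $\mu(I\mid A)$ and $\mu(I\mid A^c)$ are both at least $p/4$. This proves (9).

Let $t_i=\min g+2i\Lambda$ for $0\le i<k$ be all the points of this form in $[\min g,\max g]$. The sets $I_i=\{|g-t_i|<\Lambda\}$ are disjoint, so (9) gives $k\le4/p$. Hence $\max g-\min g<2k\Lambda\le B$. Normalization gives $\min g\le0\le\max g$, so $|g|\le B$.

For the curvature bound, draw $y,y'\sim\mu$ and $z_i\sim\mu(\cdot\mid I_i)$ independently. Define $i(y)$ by $t_{i(y)}\le g(y)<t_{i(y)}+2\Lambda$. The $k+1$ links
$$(y,z_{i(y)}),\qquad(y',z_{i(y')}),\qquad(z_i,z_{i+1})\ \text{ for }0\le i<k-1$$
connect $y$ to $y'$. Along each link, $g$ changes by less than $4\Lambda$. The law of each link has density at most $16/p^2$ with respect to $\mu\otimes\mu$.

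Since $\sigma'(s)\ge e^{-|s|}/4$, Taylor's formula gives
$$d(a,t)\ge\tfrac14e^{-|a|}\big(e^{-|t|}+|t|-1\big)\ge\tfrac1{12}e^{-|a|}\zeta(t).$$
So the expectation of $\zeta$ applied to the increment of $h$ along one link is at most $192p^{-2}e^{4\Lambda}D(h)$. Using $\zeta(\sum_{j\le N}s_j)\le N^2\sum_{j\le N}\zeta(s_j)$, we obtain
$$\mathbb E\,\zeta\big(h(y)-h(y')\big)\le192(k+1)^3p^{-2}(4/p)^4D(h).$$
Given $y$, with probability at least $1/2$ we have $h(y)h(y')\le0$. On that event, $\zeta(h(y)-h(y'))\ge\zeta(h(y))$. The left side is thus at least $\frac12\mathbb E_\mu\zeta(h)$. ∎

### B.1 Proof of Lemma 4.4

Fix $\pi\in\Pi$. We bound its excess loss from below using a bounded variable whose second moment is controlled by its mean. Steps 1–3 concern a fixed prompt. Recall that $\alpha\le\frac12$, $\beta\le1$ and $B\ge2$.

**Step 1: Truncation.** Let $u=f_\pi-g$ and let $m$ be a $\mu$-median of $u$. Then $f_\pi\ge m-B$ on a set of mass at least $1/2$. Normalization forces $m\le B+\beta\log2\le B+1$.

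Set $M=16K_0B$ and define
$$h=\operatorname{clip}_{[-M,M]}(u-m),\qquad T=\{|u-m|>M\},$$
$$\bar m=\max\{m,-M-2B\},\qquad \bar u=\bar m+h,\qquad U=(\alpha f_\pi-1)_+ .$$
We use three pointwise facts.

*(a) $\bar u\le\max\{u,-2B\}$.* If $\bar m>m$, then $\bar u\le-2B$. Otherwise $\bar u\le u$ except where $u-m<-M$. At those points, $\bar u=m-M\le-2B$.

*(b) $\alpha u\le\alpha\bar u+2B\mathbf 1_T+U$.* We have $u\le\bar u$ except where $u-m>M$. At those points, $\bar u\ge-2B$ and $u\le f_\pi+B$. Hence $\alpha(u-\bar u)\le U+1+\frac32B\le U+2B$.

*(c) Replacing $g+u$ by $g+\bar u$ increases the DPO term by at most $2B\big(\mathbf 1_T(y^+)+\mathbf 1_T(y^-)\big)$.* An increase requires $u(y^+)-u(y^-)>h(y^+)-h(y^-)$. Then one of the two responses is in $T$. Also $h(y^+)\ge h(y^-)$, since clipping is a monotone contraction. The new DPO term is therefore at most $\operatorname{sp}(B)\le2B$, and the old one is nonnegative.

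Define
$$X=\ell(g+\bar u)-\ell(g)-2B\big(\mathbf 1_T(y^+)+\mathbf 1_T(y^-)+\mathbf 1_T(y^\circ)\big).$$
By (b) and (c),
$$\ell(f_\pi)-\ell(g)\ge X-U(y^\circ).\tag{10}$$

**Step 2: Mean.** Put $G=-\alpha\mathbb E_{\pi^\star}\bar u$. By (a), $G\ge\alpha\Gamma(\pi)$.

Let $H^2(\pi^\star,\pi)=1-\sum_y\sqrt{\pi^\star(y)\pi(y)}$. The inequality $\min\{-u,2B\}\ge2\beta(1-e^{u/(2\beta)})$ gives
$$\Gamma(\pi)\ge2\beta H^2(\pi^\star,\pi)\ge0 .\tag{11}$$

Zero is a median of $h$, so Lemma B.1 gives $M\mu(T)\le\mathbb E_\mu\zeta(h)\le K_0D(h)$. Now use (3), the equality $D(\bar u)=D(h)$, and $\nu\le2\mu$:
$$\mathbb EX\ge D(h)+G-8B\mu(T)\ge\tfrac12D(h)+G.\tag{12}$$

**Step 3: Second moment.** The function $\operatorname{sp}$ is 1-Lipschitz and $2B\mathbf 1_T\le|h|$. Hence
$$|X|\le2|h(y^+)|+2|h(y^-)|+2|h(y^\circ)|+\alpha|\bar m|.$$
Since $|\bar m|\le2M$, we have $|X|\le7M$ and $G\le2M$.

The identity $\alpha\bar m=-G-\alpha\mathbb E_{\pi^\star}h$ and the bound $\alpha\rho^\star\le3$ give $\alpha|\bar m|\le G+3\mathbb E_\mu|h|$. Cauchy–Schwarz on the resulting five terms yields
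$$\mathbb EX^2\le125\,\mathbb E_\mu h^2+5G^2 .$$
Since $h^2\le M\zeta(h)$, Lemma B.1 and (12) imply
$$\mathbb EX^2\le125MK_0D(h)+10MG\le250MK_0\,\mathbb EX.\tag{13}$$

**Step 4: Concentration.** Inequalities (11)–(13) remain valid after averaging over prompts. Let $\eta=1/(500MK_0)$. Then $\eta|X|\le1$, so
$$\mathbb Ee^{-\eta X}\le1-\eta\mathbb EX+\eta^2\mathbb EX^2\le e^{-\eta\mathbb EX/2}.$$

Next put $\lambda=\alpha\beta\le1$. We have
$$e^U=\max\big\{1,(\rho_\pi e^{-1/\lambda})^\lambda\big\}\le1+\rho_\pi e^{-1/\lambda}.$$
Since $\nu\le2\mu$ and $e^{-1/\lambda}\le\lambda^2$, it follows that $\mathbb Ee^{U(y^\circ)}\le e^{2\lambda^2}$.

Apply Markov's inequality to both exponential moments and take a union bound over $\Pi$. With probability at least $1-\delta$, the sample averages satisfy, for every $\pi\in\Pi$,
$$\mathbb EX\le2\widehat{\mathbb E}X+\frac{2\iota}{\eta n},\qquad \widehat{\mathbb E}U\le2\lambda^2+\frac\iota n .$$
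Combine these with (10) and $\mathbb EX\ge\alpha\Gamma(\pi)$. The lemma follows with $K=1000MK_0+2=O(p^{-20})$. ∎

### B.2 Proof of Theorem 4.5

At each prompt, let $a=w-w_0$ with $w_0$ from (8). By (8), $a$ has the sign of $g$. Since $\min g\le0\le\max g$, we have $w_0\in[\min w,\max w]$ and $|a|\le1$.

Equation (8), together with $1\le1+\alpha\vartheta\le\frac32$, also gives
$$\frac\alpha3(\rho^\star-1)\le a_+\le\frac{g_+}4+\frac\alpha2\rho^\star,\qquad a_-\le\frac{g_-}4+\frac\alpha2 .\tag{14}$$

By Assumption 4.2, $r$ is a function of $w$ at each prompt. Its piecewise linear interpolation has slopes in $[1,\kappa]$. Let $r_0(x)$ be the interpolated value at $w_0$. Then
$$a_+-\kappa a_-\le r-r_0\le\kappa a_+ .\tag{15}$$

**The comparator.** Let $S=\mathbb E_\pi\rho^\star$ and $C^\star=C^{\pi^\star}$. Cauchy–Schwarz gives $S\le\sqrt{C^\pi C^\star}$. By (14) and Jensen's inequality,
$$\mathbb E_\pi a_+\le\frac\alpha2S+\frac\beta4\log(1+S)\le\frac34\alpha S+\frac\beta4\log\Big(1+\frac\beta\alpha\Big).\tag{16}$$
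The last step uses $\log(1+S)\le\log(1+t)+S/t$ with $t=\beta/\alpha$.

**The target.** By (14) and $t\log(1/t)\le1/e$,
$$\mathbb E_{\pi^\star}a_+\ge\frac\alpha3(C^\star-1),\qquad \mathbb E_{\pi^\star}a_-\le\frac\beta{4e}+\frac\alpha2 .$$

**The estimate.** Write $H^2=H^2(\pi^\star,\widehat\pi)$. Apply $s\le2t+2(\sqrt s-\sqrt t)^2$ to the probabilities of the two policies. Since $a_\pm\in[0,1]$,
$$\mathbb E_{\widehat\pi}a_+\ge\tfrac12\mathbb E_{\pi^\star}a_+-2H^2,\qquad \mathbb E_{\widehat\pi}a_-\le2\mathbb E_{\pi^\star}a_-+4H^2 .$$

Substituting these bounds into (15) gives
$$J(\pi)-J(\widehat\pi)\le\alpha\Big(\kappa\sqrt{C^\pi C^\star}-\frac{C^\star}6+\frac16+\kappa\Big)+\kappa\beta\log\Big(e+\frac\beta\alpha\Big)+6\kappa H^2 .$$
Since $\kappa\sqrt{C^\pi C^\star}-C^\star/6\le\frac32\kappa^2C^\pi$, the first term is at most $3\kappa^2\alpha C^\pi$.

Finally, $\widehat{\mathcal L}(\widehat\pi)\le\widehat{\mathcal L}(\pi^\star)$ by realizability. Lemma 4.4 and (11) give
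$$H^2\le\frac{K\iota}{2n\alpha\beta}+2\alpha\beta .$$
The theorem follows because $12\kappa\alpha\beta\le12\kappa^2\alpha C^\pi$. ∎

### B.3 Proof of Theorem 4.6

Use four responses $\{1,2,o,z\}$. Set $\mu(1)=\mu(2)=1/C$ and $\mu(z)=1/(24n)$, and give the remaining mass to $o$.

Put $\Delta=25\varepsilon$. For $j\in\{1,2\}$, *problem $j$* has Bradley–Terry rewards
$$r(j)=1,\qquad r(3-j)=1-\Delta,\qquad r(o)=r(z)=0 .$$
Its optimal policy has $C^\pi_\infty=C$. Let $\pi_j$ be the method's target for problem $j$.

**Case 1: A target is inaccurate.** Suppose $\pi_j(j)\le24/25$ for some $j$. Use one prompt carrying problem $j$ and the class $\{\pi_j\}$. The regret is at least $\Delta/25=\varepsilon$.

**Case 2: Both targets are accurate.** Otherwise define $\pi_0(y)=\sqrt{\pi_1(y)\pi_2(y)}$ for $y\ne z$. These three values sum to at most $\frac15+\frac15+\frac1{25}<\frac12$. Give the remaining mass to $z$. Then $\pi_0$ has regret at least $1/2$ in both problems.

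Take $k=\lfloor\log_2N\rfloor$ hard prompts, each of probability $8\varepsilon/k$, and one filler prompt with the remaining probability. In *instance $j$*, all hard prompts carry problem $j$ and the filler carries problem 1.

The class $\Pi_j$ consists of all policies that use $\pi_1$ at the filler and either $\pi_j$ or $\pi_0$ at each hard prompt. It is realizable and has at most $N$ elements. Empirical minimization over it separates across prompts.

Fix a hard prompt $x$, and let $\widehat{\mathcal L}_x$ be the total loss of the samples at $x$. A comparison involves response 1 or 2 with probability at most $4/C$. Its log-odds differ between the problems by at most $2\Delta$, and all other comparisons have the same law in both.

Bernoulli laws with log-odds $s$ and $t$ have KL divergence at most $(s-t)^2/8$. So the laws of the data at $x$ in the two instances have KL divergence at most
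$$n\cdot\frac{8\varepsilon}k\cdot\frac4C\cdot\frac{(2\Delta)^2}8=\frac{10000\,n\varepsilon^3}{kC}\le\frac18 .$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

The event $E=\{\widehat{\mathcal L}_x(\pi_2)\le\widehat{\mathcal L}_x(\pi_1)\}$ therefore satisfies $\Pr_1(E)+\Pr_2(E^c)\ge3/4$. Hence some $j$ has
$$\Pr\nolimits_j\big(\widehat{\mathcal L}_x(\pi_{3-j})\le\widehat{\mathcal L}_x(\pi_j)\big)\ge3/8 .$$
By symmetry among the hard prompts, the same $j$ works for all of them.

The data contain at most $3n$ draws from $\mu$, so $z$ appears with probability at most $1/8$. Away from $z$, $\log\rho_{\pi_0}$ is the average of $\log\rho_{\pi_1}$ and $\log\rho_{\pi_2}$. By convexity, with probability at least $1/4$ in instance $j$,
$$\widehat{\mathcal L}_x(\pi_0)\le\tfrac12\widehat{\mathcal L}_x(\pi_1)+\tfrac12\widehat{\mathcal L}_x(\pi_2)\le\widehat{\mathcal L}_x(\pi_j).$$
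Choose $\pi_0$ at each hard prompt where it minimizes the loss. The expected regret of this empirical minimizer is at least $8\varepsilon\cdot\frac14\cdot\frac12=\varepsilon$. ∎

## C Refined Analysis: Proof of Theorem 4.8

Write $\theta=\widehat\theta$ and work on the event of Lemma 4.4. Since $g\ge-B$, truncation leaves $g$ unchanged. First-order optimality in (7), in the direction of the vertex $\pi^\star$, gives
$$2\sum_{\pi'\in\Pi}\theta_{\pi'}\big(\widehat{\mathcal L}(\pi')-\widehat{\mathcal L}(\pi^\star)\big)+\alpha\,\mathbb E_{\pi_\theta}[f_\theta-g]\le0 .\tag{17}$$

For every $\pi'\in\Pi$, the bound $g\le B$ implies
$$g-\max\{f_{\pi'},-B\}\le\min\{g-f_{\pi'},2B\}.$$
Average Lemma 4.4 with weights $\theta$ and combine it with (17):
$$\alpha\,\mathbb E_{\pi^\star}[g-f_\theta]+\alpha\,\mathbb E_{\pi_\theta}[f_\theta-g]\le\epsilon_n .$$
Now $f_\theta-g=\beta\log(\pi_\theta/\pi^\star)+\beta\log Z_\theta$, and the partition terms cancel. Therefore
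$$\mathrm{KL}(\pi^\star\|\pi_\theta)+\mathrm{KL}(\pi_\theta\|\pi^\star)\le\frac{\epsilon_n}{\alpha\beta}.\tag{18}$$

The gain over Theorem 4.5 is the bound on the second divergence. By the Donsker–Varadhan inequality,
$$\frac1\beta\,\mathbb E_{\pi_\theta}g_-\le\mathrm{KL}(\pi_\theta\|\pi^\star)+\log\mathbb E_{\pi^\star}\max\{1,1/\rho^\star\}\le\mathrm{KL}(\pi_\theta\|\pi^\star)+\log2 .$$
With (14) and (18), this gives
$$\mathbb E_{\pi_\theta}a_-\le\frac{\epsilon_n}{4\alpha}+\frac{\beta\log2}4+\frac\alpha2 .$$

Finally, apply (15) and (16), using $S\le C^\pi_\infty$ and $\beta\le\alpha\le\frac12$:
$$\begin{aligned}
J(\pi)-J(\pi_\theta)&\le\kappa\big(\mathbb E_\pi a_++\mathbb E_{\pi_\theta}a_-\big)\\
&\le\kappa\Big(\frac34\alpha C^\pi_\infty+\frac{\alpha\log2}2+\frac\alpha2+\alpha\beta^2+\frac{K\iota}{4n\alpha}\Big)\\
&\le\kappa\Big(2\alpha C^\pi_\infty+\frac{K\iota}{4n\alpha}\Big).\qquad\blacksquare
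\end{aligned}$$
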